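# ALMOST EVERYWHERE SOLVABILITY, WEAK WELL-POSEDNESS AND THE BOUNDARY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an arbitrary minimization problem be perturbed by the members of a Banach space of functions with continuous evaluations, and suppose that it is solvable for all perturbations in an open set outside a Haar null set. We prove that, for every perturbation in the open set, each minimizing sequence interchanges limits with each bounded, pointwise compact family of perturbations. Consequently, Pfitzner's solution of the boundary problem holds for subsets of the dual ball that norm only almost every vector. For linear perturbations, almost everywhere solvability on an open set implies weak well-posedness at each of its points. We deduce that a closed convex set in a Banach space is $*$-continuous exactly when it has the attainable separation property, and that in a nonreflexive space a proper closed convex set has the strict separation property only if it is weakly compact. We also prove that a Banach space is reflexive if the norm-attaining functionals contain a nonempty relatively weakly open subset of the dual sphere.

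**Keywords.** $*$-continuous convex set; Haar null set; James boundary; Separation property; Well-posed solvability.

## 1. INTRODUCTION

Let $A$ be a nonempty closed convex set in a real Banach space $X$, with support function $\sigma_A$. Gale and Klee [1] called $A$ *continuous* if $\sigma_A$ is continuous on $X^*\setminus\{0\}$ or, equivalently, if $\operatorname{dom}(\sigma_A)\setminus\{0\}$ is open. In $\mathbb R^n$ these are the sets with the *strict separation property*: for each nonempty closed convex set $B$ disjoint from $A$, some $x^*$ satisfies $\sup_Ax^*<\inf_Bx^*$. The reflexive case was settled by Ernst, Théra and Zălinescu [2, 3].

**Theorem 1.1.** *Let $X$ be reflexive and $A$ unbounded. Then the strict separation property of $A$ is equivalent to $A$ being continuous with $\operatorname{int}(A)\ne\emptyset$.*

To dispense with reflexivity, Zheng [4] called $A$ *$*$-continuous* if, for each $x^*\in\operatorname{dom}(\sigma_A)\setminus\{0\}$, every sequence maximizing $x^*$ over $A$ has a weakly convergent subsequence. One says that $A$ has the *attainable separation property* if, whenever $B$ is closed and convex with $\operatorname{int}(B)\neq\emptyset$ and $A\cap\operatorname{int}(B)=\emptyset$, some $x^*\ne0$ satisfies $\max_Ax^*\le\min_Bx^*$, both extrema being attained. The next result is contained in [4, Theorems 3.1 and 3.3].

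**Theorem 1.2.** *If $A$ is $*$-continuous, then $A$ has the attainable separation property, and $A-B$ is closed for each closed convex set $B$ with nonempty interior.*

Here compactness of optimizing sequences is an assumption. It is natural to ask whether solvability already forces it, and how many problems have to be solvable.

The classical answer is the theorem of James [5]: a bounded set $A$ as above is weakly compact if every functional attains its supremum on $A$. After work of Orihuela and Ruiz Galán [6], Saint Raymond [7] and Moors [8] proved that a proper function $f$ has relatively weakly compact sublevel sets if $f-x^*$ attains its infimum for every $x^*$. For bounded sets, certain open cones of functionals suffice [9]. Jiménez Sevilla and Moreno [10] showed that $X$ is reflexive if the norm-attaining functionals contain a nonempty relatively weak\* open subset of the dual sphere. For weakly open subsets they needed separability or other additional hypotheses.

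A deeper extension of the James theorem is Pfitzner's solution [11] of Godefroy's boundary problem.

**Theorem 1.3.** *Let $E$ be a Banach space and let $\Gamma\subset B_{E^*}$ be a boundary, that is, each $u\in E$ satisfies $\langle b,u\rangle=\|u\|$ for some $b\in\Gamma$. Then each bounded subset of $E$ that is compact for pointwise convergence on $\Gamma$ is weakly compact.*

The hypotheses of these results allow no unsolvable problem in the family considered, and Theorem 1.3 fails if a nowhere dense set of exceptions is allowed (Remark 3.2). We show that measure behaves differently from category. Our main result, Theorem 3.1, assumes solvability only locally and only outside a Haar null set. It allows any objective function and nonlinear perturbations. It has the following consequences.

(a) Theorem 1.3 holds if $\Gamma$ norms only almost every vector (Theorem 3.2).

(b) If $f$ is proper and $f-x^*$ attains its infimum for almost every $x^*$ in an open set $U$, then for every $x^*\in U$ all minimizing sequences have weakly convergent subsequences (Theorem 3.3).

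(c) Each conclusion of Theorem 1.2 characterizes $*$-continuity (Theorem 3.4), and Theorem 1.1 can be completed to cover all Banach spaces (Theorem 3.5).

(d) The result of [10] on weakly open sets holds in every Banach space, even with a Haar null set of exceptions (Theorem 3.6).

The proof builds on earlier ideas. The recursion in Lemma 3.1 comes from the proofs of Simons' inequality [12, 13]. Step 3 in the proof of Theorem 3.1 adapts Pfitzner's construction [11], which draws on Hagler and Johnson [14]. The Ramsey argument in Step 2 follows Farahat's proof [15] of Rosenthal's theorem. What is new is that these constructions can be carried out locally, without homogeneity, and for a whole compact family of problems at once.

## 2. PRELIMINARIES

All spaces are real, and $B_E$ is the closed unit ball of $E$. We refer to [16, 17] for standard convex analysis, the Bishop–Phelps theorem and Asplund spaces.

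Throughout, $E$ is a Banach space and $S$ is a nonempty set. Each $u\in E$ defines a real function $s\mapsto u(s)$ on $S$. We assume that each evaluation $u\mapsto u(s)$ is linear and continuous, and denote its norm by $\|s\|$. Given $\varphi:S\to\mathbb R$, consider the problems

$$\mathscr P(u)\qquad\qquad\text{minimize }\varphi(s)-u(s)\quad\text{subject to }s\in S.$$

For any function $g:S\to\mathbb R$, put

$$p(g):=\sup_{s\in S}\,(g(s)-\varphi(s)).$$

The function $p$ is convex and monotone, and it is lower semicontinuous on $E$. A point $s$ solves $\mathscr P(u)$ exactly when $(u-\varphi)(s)=p(u)$.

We call $H\subset E$ *$S$-compact* if each sequence in $H$ has a cluster point in $H$ for the topology of pointwise convergence on $S$. Sets that are compact in this topology are $S$-compact.

We need two known results. The first is a case of the Galvin–Prikry theorem [18]. The second combines Grothendieck's criterion [19] with the Eberlein–Šmulian theorem.

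**Lemma 2.1.** *Let $\mathcal A$ be a closed subset of the space of infinite subsets of $\mathbb N$, with the product topology. Then every infinite subset of $\mathbb N$ contains an infinite set $M$ that is homogeneous for $\mathcal A$, meaning that either all or none of the infinite subsets of $M$ belong to $\mathcal A$.*

**Lemma 2.2.** *Let $C$ be a bounded subset of a Banach space $X$. Suppose that*
$$\lim_n\lim_m\langle x_n^*,x_m\rangle=\lim_m\lim_n\langle x_n^*,x_m\rangle$$
*whenever $\{x_m\}\subset C$, $\{x_n^*\}\subset B_{X^*}$ and both sides exist. Then each sequence in $C$ has a weakly convergent subsequence.*

A subset of $E$ is *Haar null* if it lies in a Borel set all of whose translates are null for one Radon probability measure [20, 21]. "Almost every" refers to this notion. Our proofs use only the following weaker property, whose negation is studied in [22].

**Definition 2.1.** A set $N\subset E$ is *escapable* if, for every $r>0$, there is a compact set $K\subset rB_E$ no translate of which is contained in $N$.

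**Remark 2.1.** Haar null sets are escapable, because a Radon probability measure gives positive mass to compact sets of arbitrarily small diameter. Escapable sets have empty interior, and their subsets and translates are escapable. By scaling, a cone is escapable as soon as one compact set has no translate inside it.

**Proposition 2.1.** *Let $U\subset E$ be nonempty and open, and suppose that $N:=\{u\in U:\mathscr P(u)\text{ has no solution}\}$ is escapable. Then $p$ is finite and continuous on $U$.*

*Proof.* Let $\operatorname{dom}(p):=\{u\in E:p(u)<\infty\}$. This set contains $U\setminus N$, which is dense in $U$. It is the union of the closed convex sets $C_j:=\{u\in E:p(u)\le j\}$.

Take $u$ and $r>0$ with $u+2rB_E\subset U$, and a compact set $K\subset rB_E$ with no translate in $N$. For $v\in u+rB_E$, the set $v+K$ meets $U\setminus N$. Hence $u+rB_E\subset\bigcup_j(C_j-K)$. By the Baire theorem, some $C_j-K$ contains a ball $a+2\delta B_E$.

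The compact set $u-K\subset U$ lies in $F+\delta B_E$ for a finite set $F\subset\operatorname{dom}(p)$. Increasing $j$, we may assume that $F\subset C_j$. Then
$$a+u+2\delta B_E\subset 2C_j+\delta B_E.$$
Comparing support functions gives $a+u+\delta B_E\subset2C_j$. So the convex set $\operatorname{dom}(p)$ has nonempty interior, and
$$U\subset\operatorname{int}(\operatorname{cl}\operatorname{dom}(p))=\operatorname{int}(\operatorname{dom}(p)).$$
A lower semicontinuous convex function on a Banach space is continuous on the interior of its domain. □

## 3. MAIN RESULTS

We begin with two lemmas under the temporary assumption
$$\inf_S\varphi=0\quad\text{and}\quad L:=\sup_{s\in S}\|s\|<\infty.\tag{3.1}$$
In this case $p$ is finite on bounded functions, $p(0)=0$, and $|p(g+u)-p(g)|\le L\|u\|$ for bounded $g$ and $u\in E$.

**Lemma 3.1.** *Assume (3.1). Let $\{h_n\}\subset E$ be bounded, let $K\subset E$ be compact, and let $\varepsilon>0$. Then there is $g\in\overline{\operatorname{co}}\{h_n\}$ such that*
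$$g(s)\le\limsup_nh_n(s)+\varepsilon$$
*whenever $u\in K$ and $s$ solves $\mathscr P(u+g)$.*

*Proof.* Call $\{h_n'\}$ a block sequence of $\{h_n\}$ if $h'_n\in\operatorname{co}\{h_k:k\ge n\}$ for all $n$. This relation is transitive.

Let $\psi$ be a convex Lipschitz function on $E$, and let $\alpha_n$ be its infimum on $\operatorname{co}\{h_k:k\ge n\}$. The numbers $\alpha_n$ increase to a finite limit $\alpha$. Choose a block sequence with $\psi(h_n')\to\alpha$. On $\overline{\operatorname{co}}\{h'_k:k\ge n\}$ we have
$$\alpha_n\le\psi\le\sup_{k\ge n}\psi(h_k'),$$
so the oscillation of $\psi$ on this set tends to $0$.

Let $E_0$ be the closed span of $K\cup\{h_n\}$, and let $\{(w_j,t_j)\}$ be dense in $E_0\times[0,1]$. Apply the preceding argument successively to the functions $h\mapsto p(w_j+t_jh)$, and let $\{d_n\}$ be the diagonal sequence. It is a block sequence of $\{h_n\}$. Put $C_n:=\overline{\operatorname{co}}\{d_k:k\ge n\}$.

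The oscillation of $h\mapsto p(w+th)$ on $C_n$ is Lipschitz in $(w,t)$, uniformly in $n$, and tends to $0$ at each $(w_j,t_j)$. It therefore tends to $0$ uniformly on compact subsets of $E_0\times[0,1]$. Thus we can choose $n_1<n_2<\cdots$ inductively so that, with $g_i:=d_{n_i}$ and $v_i:=\sum_{j<i}2^{-j}g_j$,
$$|p(u+v_i+2^{1-i}h)-p(u+v_i+2^{1-i}h')|\le2^{1-2i}\varepsilon\quad\forall u\in K,\ h,h'\in C_{n_i}.\tag{3.2}$$

Set $r_i:=\sum_{j\ge i}2^{i-1-j}g_j\in C_{n_i}$ and $g:=r_1$. Then $g=v_i+2^{1-i}r_i$ and $r_{i+1}=2r_i-g_i$. If $u\in K$ and $s$ solves $\mathscr P(u+g)$, then (3.2) gives
$$(u+v_i+2^{1-i}g_i-\varphi)(s)\le p(u+g)+2^{1-2i}\varepsilon=(u+v_i+2^{1-i}r_i-\varphi)(s)+2^{1-2i}\varepsilon .$$
Hence $g_i(s)\le r_i(s)+2^{-i}\varepsilon$, that is, $r_i(s)\le r_{i+1}(s)+2^{-i}\varepsilon$. Summing, we obtain
$$g(s)\le r_i(s)+\varepsilon\le\sup_{k\ge n_i}h_k(s)+\varepsilon$$
for every $i$. Now let $i\to\infty$. □

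This yields a form of Simons' inequality that tolerates exceptions.

**Lemma 3.2.** *Assume (3.1), and suppose that $N:=\{u\in E:\|u\|<\rho,\ \mathscr P(u)\text{ has no solution}\}$ is escapable. If $\sup_n\|h_n\|<\rho$, then*
$$\inf\{p(h):h\in\operatorname{co}\{h_n\}\}\le p(\limsup_nh_n).$$

*Proof.* Let $0<\varepsilon<\rho-\sup_n\|h_n\|$. Take a compact set $K\subset\varepsilon B_E$ with no translate in $N$, and take $g$ from Lemma 3.1. The set $g+K$ lies in the open ball of radius $\rho$, so $\mathscr P(u+g)$ has a solution $s$ for some $u\in K$. Therefore
$$p(g)\le(u+g-\varphi)(s)+L\varepsilon\le p(\limsup_nh_n)+(2L+1)\varepsilon.$$
Since $p$ is continuous on $E$ and $\varepsilon$ is arbitrary, the inequality follows. □

We now drop (3.1) and prove the main theorem.

**Theorem 3.1.** *Let $U\subset E$ be open. Suppose that the set of $u\in U$ for which $\mathscr P(u)$ has no solution is Haar null or, more generally, escapable. Let $u_0$ be any point of $U$. Then $\varphi-u_0$ is bounded below, and there is $\kappa>0$ such that the following hold for each bounded $S$-compact set $H\subset E$ and each sequence $\{h_n\}\subset H$.*

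*(i) Some subsequence $\{h_{n_k}\}$ satisfies, for all $s\in S$,*
$$\limsup_kh_{n_k}(s)-\liminf_kh_{n_k}(s)\le\kappa\operatorname{diam}(H)\Big((\varphi-u_0)(s)-\inf_S(\varphi-u_0)\Big).$$

*(ii) If $\{s_m\}$ is a minimizing sequence of $\mathscr P(u_0)$, then $\sup_m\|s_m\|<\infty$, and*
$$\lim_n\lim_mh_n(s_m)=\lim_m\lim_nh_n(s_m)$$
*whenever both sides exist.*

*Proof.* **Step 1: reduction to (3.1).** By Proposition 2.1, $p(u_0)$ is finite. Replacing $\varphi$ by $\varphi-u_0+p(u_0)$ and $U$ by $U-u_0$, we may assume that $u_0=0$ and $\inf_S\varphi=0$. Choose $\rho>0$ such that $2\rho B_E\subset U$ and $p\le1$ on $2\rho B_E$. Then
$$2\rho\|s\|\le1+\varphi(s)\quad\forall s\in S.\tag{3.3}$$
In particular, minimizing sequences are bounded.

Put $\kappa:=3/\rho$. The case $\operatorname{diam}(H)=0$ is trivial, so after scaling we may assume that $\operatorname{diam}(H)=\rho/3$. The right-hand side in (i) is then $\varphi(s)$. If $\varphi(s)>2$, the inequality in (i) follows from (3.3).

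For $\|u\|\le\rho$, (3.3) also gives
$$-\tfrac12-\tfrac32\varphi(s)\le(u-\varphi)(s)\le\tfrac12-\tfrac12\varphi(s).$$
Thus $p(u)\ge-\frac12$, and every solution of $\mathscr P(u)$ lies in $\{\varphi\le2\}$. We may therefore replace $S$ by $\{\varphi\le2\}$. Now (3.1) holds, and the set $N$ of Lemma 3.2 is escapable.

For each $j\in\mathbb N$, fix a compact set $K_j\subset\frac{\rho}{3j}B_E$ with no translate in $N$. Let $D$ be a countable dense subset of $\bigcup_jK_j$.

**Step 2: choice of the subsequence.** For $u\in D$ and $c\in\mathbb Q$, let $\mathcal A(u,c)$ consist of the infinite sets $\{n_1<n_2<\cdots\}$ such that, for each $l$, some $s\in S$ satisfies
$$(u-\varphi+h_{n_{2i-1}}-h_{n_{2i}})(s)>c\quad(i=1,\dots,l).$$
This family is closed, since it is defined by conditions on finite initial segments. By Lemma 2.1 and diagonalization, we may pass to a subsequence and relabel it so that each $\mathcal A(u,c)$ has a cofinite homogeneous set. Put
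$$\overline h:=\limsup_nh_n,\qquad\underline h:=\liminf_nh_n,\qquad\omega:=\overline h-\underline h .$$
These are bounded functions on $S$. For an infinite set $I\subset\mathbb N$, define $\omega_I$ in the same way from $\{h_n\}_{n\in I}$, so that $0\le\omega_I\le\omega$.

*Claim.* Given $u\in D$, $\varepsilon>0$ and infinite sets $I_1,\dots,I_k\subset\mathbb N$, there is $s\in S$ with
$$(u-\varphi+\omega)(s)>p(u+\omega)-\varepsilon\quad\text{and}\quad\omega_{I_j}(s)>\omega(s)-\varepsilon\quad(j=1,\dots,k).\tag{3.4}$$

To prove this, choose a rational $c$ with $p(u+\omega)-\varepsilon/k<c<p(u+\omega)$, and a point $s'$ with $(u-\varphi+\omega)(s')>c$. By choosing indices at which $h_n(s')$ is alternately close to $\overline h(s')$ and to $\underline h(s')$, we find a member of $\mathcal A(u,c)$ inside any cofinite set. Hence all infinite subsets of some cofinite set belong to $\mathcal A(u,c)$.

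In that cofinite set choose $n_1<n_2<\cdots$ with $n_{2i-1},n_{2i}\in I_j$ whenever $i\equiv j\pmod k$, and put
$$v_m:=u+\frac1k\sum_{i=(m-1)k+1}^{mk}(h_{n_{2i-1}}-h_{n_{2i}}).$$
Then $\|v_m\|\le2\rho/3$. By the definition of $\mathcal A(u,c)$, any finitely many of the functions $v_m-\varphi$ exceed $c$ at a common point. So $p>c$ on $\operatorname{co}\{v_m\}$, and Lemma 3.2 gives
$$c\le p(\limsup_mv_m)\le p\Big(u+\frac1k\sum_{j=1}^k\omega_{I_j}\Big).$$
Consequently, some $s\in S$ satisfies
$$p(u+\omega)-\frac\varepsilon k<\Big(u-\varphi+\frac1k\sum_{j=1}^k\omega_{I_j}\Big)(s)\le(u-\varphi+\omega)(s)\le p(u+\omega).$$
This gives the first inequality in (3.4). It also gives $\sum_j(\omega-\omega_{I_j})(s)<\varepsilon$, and the terms of this sum are nonnegative. The claim follows.

**Step 3: one vector that replaces $\omega$ for all parameters.** Let $\{u_k\}_{k\ge1}$ list each element of $D$ infinitely often, and put $I_1^1:=\mathbb N$. Given infinite sets $I_1^k,\dots,I_k^k$, apply the claim to them with $u=u_k$ and $\varepsilon=1/k$, and call the resulting point $z_k$. Define
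$$I_m^{k+1}:=\{n\in I_m^k:h_n(z_k)>\overline h(z_k)-1/k\}\quad(m\le k),$$
$$I_{k+1}^{k+1}:=\{n\in I_k^k:h_n(z_k)<\underline h(z_k)+1/k\}.$$
These sets are infinite by the second part of (3.4).

For each $m$, choose strictly increasing indices $n(m,k)\in I_m^k$, $k\ge m$. Let $y_m\in H$ be a pointwise cluster point of $\{h_{n(m,k)}\}_k$, and let $y\in H$ be a pointwise cluster point of $\{y_m\}$. The functions $y_m$ and $y$ lie between $\underline h$ and $\overline h$.

If $m\le k$, the indices $n(m,j)$ eventually lie in $I_m^{k+1}$. If $m>k$, they lie in $I_m^m\subset I_{k+1}^{k+1}$. Hence
$$y_m(z_k)\ge\overline h(z_k)-\frac1k\quad(m\le k),\qquad y_m(z_k)\le\underline h(z_k)+\frac1k\quad(m>k).$$
The second estimate gives $y(z_k)\le\underline h(z_k)+1/k$. Put
$$g:=\sum_{m=1}^\infty2^{-m}(y_m-y)\in\frac\rho3B_E.$$
Then $g\le\omega$ on $S$, and
$$g(z_k)\ge(1-2^{-k})\big(\omega(z_k)-2/k\big)-2^{-k}\omega(z_k).$$
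Thus $g(z_k)-\omega(z_k)\to0$. For $u\in D$, apply the first part of (3.4) along the indices $k$ with $u_k=u$. This gives $p(u+g)\ge p(u+\omega)$. By monotonicity and continuity,
$$p(u+g)=p(u+\omega)\quad\forall u\in\textstyle\bigcup_jK_j.\tag{3.5}$$

**Step 4: proof of (i).** Fix $j$. The set $g+K_j$ lies in $\frac{2\rho}3B_E$ and is not contained in $N$. So $\mathscr P(u+g)$ has a solution $s$ for some $u\in K_j$. By (3.5),
$$(u-\varphi+g)(s)=p(u+\omega)\ge(u-\varphi+\omega)(s).$$
Since $y_m-y\le\omega$ for all $m$, this forces $y_m(s)-y(s)=\omega(s)$ for all $m$. But $y(s)$ is a cluster point of $\{y_m(s)\}$, so $\omega(s)=0=g(s)$. It follows that $p(u+\omega)\le p(u)$, whence $p(\omega)\le2L\rho/(3j)$.

Letting $j\to\infty$ gives $p(\omega)\le0$. This says that $\omega\le\varphi$, which is (i).

**Step 5: proof of (ii).** Suppose that the two iterated limits exist and differ. Replacing $H$ by $-H$ if necessary, we may assume that the left-hand one is larger. Pass to the subsequence given by (i), and let $w\in H$ be a pointwise cluster point of it. Then $w(s_m)=\lim_nh_n(s_m)$.

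After discarding finitely many $n$, there is $\theta>0$ with $\lim_m(h_n-w)(s_m)\ge\theta$ for all $n$. Since $\varphi(s_m)\to0$, we have $p\ge\theta$ on $\operatorname{co}\{h_n-w\}$. Lemma 3.2 now gives
$$\theta\le p(\overline h-w)\le p(\omega)\le0,$$
a contradiction. □

Our first application strengthens Theorem 1.3.

**Theorem 3.2.** *Let $E$ be a Banach space and $\Gamma\subset B_{E^*}$. Suppose that the set*
$$N:=\{u\in E:\langle b,u\rangle<\|u\|\ \text{ for all }b\in\Gamma\}$$
*is Haar null or, more generally, that some compact set has no translate inside $N$. Then:*

*(i) a bounded sequence that converges pointwise on $\Gamma$ to some $w\in E$ converges weakly to $w$;*

*(ii) each bounded $\Gamma$-compact subset of $E$ is weakly compact.*

*Proof.* The cone $N$ is escapable by Remark 2.1. Take $S=\Gamma$, $\varphi=0$ and $U=E$. For $u\notin N$, the problem $\mathscr P(u)$ is solvable and $p(u)=\|u\|$. By density, $p=\|\cdot\|$ on $E$.

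Let $\{h_n\}$ be bounded and converge pointwise on $\Gamma$ to $w$. By Lemma 3.2, the closed convex hull of each subsequence of $\{h_n-w\}$ contains $0$. Hence $h_n\to w$ weakly, which proves (i).

Let $H$ be bounded and $\Gamma$-compact. By Theorem 3.1(i) with $u_0=0$, each sequence in $H$ has a subsequence that converges pointwise on $\Gamma$. This subsequence converges pointwise to any of its cluster points in $H$, and hence weakly by (i). The Eberlein–Šmulian theorem gives (ii). □

**Remark 3.1.** If $E\neq\{0\}$ is separable, its norm is Gâteaux differentiable almost everywhere [23, Chapter 6]. So Theorem 3.2 applies to the weak\* exposed points of $B_{E^*}$, which need not form a boundary even in the plane.

For linear perturbations, Theorem 3.1 gives the weak well-posedness studied in [4].

**Theorem 3.3.** *Let $X$ be a Banach space, $f:X\to\mathbb R\cup\{+\infty\}$ a proper function, and $U\subset X^*$ an open set. Suppose that*
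$$N:=\{x^*\in U:f-x^*\text{ does not attain its infimum}\}$$
*is Haar null or, more generally, escapable. Then, for every $x^*\in U$, the function $f-x^*$ is bounded below and each of its minimizing sequences has a weakly convergent subsequence. If $f$ is also weakly sequentially lower semicontinuous, then $N=\emptyset$.*

*Proof.* Apply Theorem 3.1 with $E=X^*$, $S=\operatorname{dom}(f)$ and $H=B_{X^*}$, which is $S$-compact by the Alaoglu theorem. Let $C$ be the set of terms of a minimizing sequence. It is bounded. Each sequence in $C$ has a subsequence that is constant or minimizing, so Theorem 3.1(ii) verifies the hypothesis of Lemma 2.2. Under the semicontinuity assumption, the weak limit of a minimizing subsequence is a minimizer. □

Nonlinear perturbations give a stronger form of compactness.

**Corollary 3.1.** *Let $(S,d)$ be a complete metric space, and let $E$ be the Banach space of bounded continuous functions, or of bounded Lipschitz functions, on $S$. If $\mathscr P(u)$ is solvable for almost every $u$ in a neighborhood of $0$, then each minimizing sequence of $\varphi$ has a convergent subsequence.*

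*Proof.* Otherwise there is a minimizing sequence $\{s_m\}$ whose terms are at mutual distances at least $\delta\in(0,1]$. The set $H$ of $1$-Lipschitz functions from $S$ to $[0,1]$ is bounded and pointwise compact. It contains the functions
$$h_n:=\min\{\delta,d(\cdot,\{s_m:m\ge n\})\}.$$
The two iterated limits of $h_n(s_m)$ are $0$ and $\delta$, contrary to Theorem 3.1(ii). □

We turn to separation. A nonzero functional $x^*$ *separates* $A$ and $B$ if $\sup_Ax^*\le\inf_Bx^*$.

**Lemma 3.3.** *Let $A$ be a nonempty closed convex set in a Banach space $X$. Suppose that $A$ is not continuous, or that some element of $\operatorname{dom}(\sigma_A)$ does not attain its supremum on $A$. Then there is a closed convex set $B$, disjoint from $A$ and with nonempty interior, such that each functional $z^*$ separating $A$ and $B$ satisfies $\sup_Az^*=\inf_Bz^*$ and fails to attain one of these extrema.*

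*Proof.* If $x^*\in\operatorname{dom}(\sigma_A)$ does not attain its supremum, take $B:=\{x:\langle x^*,x\rangle\ge\sigma_A(x^*)\}$. Only positive multiples of $x^*$ separate $A$ and $B$.

Otherwise, take $x^*\in\operatorname{dom}(\sigma_A)\setminus\{0\}$ outside the interior of $\operatorname{dom}(\sigma_A)$. This interior equals the algebraic interior, because $\sigma_A$ is convex and lower semicontinuous. Hence there is $y^*$ with $x^*+ty^*\notin\operatorname{dom}(\sigma_A)$ for all $t>0$. In particular, $x^*$ and $y^*$ are linearly independent. Put
$$B:=\{x\in X:\langle x^*,x\rangle\ge\sigma_A(x^*)+e^{-\langle y^*,x\rangle}\}.$$
This set is closed and convex, has nonempty interior, and misses $A$. A nonzero functional that is bounded below on $B$ has the form $ax^*+by^*$ with $a>0$ and $b\ge0$. If it is also bounded above on $A$, then $b=0$. Finally, $\inf_Bx^*=\sigma_A(x^*)$, and this infimum is not attained. □

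**Theorem 3.4.** *For a nonempty closed convex set $A$ in a Banach space $X$, the following are equivalent.*

*(i) $A$ is $*$-continuous.*

*(ii) $A$ has the attainable separation property.*

*(iii) $A-B$ is closed for each closed convex set $B$ with nonempty interior.*

*(iv) $A$ is continuous, and almost every element of $\operatorname{dom}(\sigma_A)$ attains its supremum on $A$.*

*Proof.* By Theorem 1.2, (i) implies (ii) and (iii).

If (iv) fails, the set $B$ of Lemma 3.3 violates (ii). It also violates (iii): we have $0\notin A-B$, so closedness of $A-B$ would give strict separation of $A$ and $B$.

Finally, (iv) implies (i) by Theorem 3.3, applied to the indicator function of $A$ and $U=\operatorname{dom}(\sigma_A)\setminus\{0\}$. □

Together with Theorem 1.1, the next result describes the strict separation property in every Banach space.

**Theorem 3.5.** *Let $A\ne X$ be a nonempty closed convex set in a nonreflexive Banach space $X$. Then $A$ has the strict separation property if and only if $A$ is weakly compact.*

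*Proof.* Sufficiency is classical. Suppose that $A$ has the strict separation property. By Lemma 3.3 and Theorem 3.4, $A$ is continuous and $*$-continuous. For each $x^*\in\operatorname{dom}(\sigma_A)\setminus\{0\}$, the function $\sigma_A$ is bounded above near $x^*$. So there are $r>0$ and $M\in\mathbb R$, depending on $x^*$, with
$$\langle x^*,x\rangle+r\|x\|\le M\quad\forall x\in A.\tag{3.6}$$

Since $A\ne X$, we can fix one such $x^*$. For $\beta<\sigma_A(x^*)$, the set $A_\beta:=\{x\in A:\langle x^*,x\rangle\ge\beta\}$ is bounded by (3.6). We show that it is weakly compact.

Let $y^*\notin\mathbb Rx^*$. The Slater condition provides $\lambda\ge0$ with
$$\sigma_{A_\beta}(y^*)=\sigma_A(y^*+\lambda x^*)-\lambda\beta .$$
A sequence maximizing $y^*$ over $A_\beta$ therefore maximizes the nonzero functional $y^*+\lambda x^*$ over $A$. By $*$-continuity, $y^*$ attains its supremum on $A_\beta$. The line $\mathbb Rx^*$ is Haar null, so Theorem 3.3 applies to the indicator function of $A_\beta$ with $U=X^*$. Its conclusion for the zero functional shows that $A_\beta$ is weakly compact.

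Each bounded subset of $A$ lies in some $A_\beta$, so it remains to show that $A$ is bounded. Suppose that $a,a_n\in A$ and $\|a_n\|\to\infty$. Put $v_n:=(a_n-a)/\|a_n-a\|$. The points $a+v_n$ eventually lie in one set $A_\beta$, so a subsequence of $\{v_n\}$ converges weakly to some $v$. By (3.6), every element of $\operatorname{dom}(\sigma_A)\setminus\{0\}$ is negative at $v$.

The set $A+\mathbb Rv$ is a countable union of weakly compact sets. These are nowhere dense because $X$ is not reflexive, so there is $x\notin A+\mathbb Rv$. The line $x+\mathbb Rv$ misses $A$. A functional separating $A$ from this line would belong to $\operatorname{dom}(\sigma_A)\setminus\{0\}$ and vanish at $v$, which is impossible. □

The last theorem removes the additional hypotheses from the result of [10] on weakly open sets.

**Theorem 3.6.** *Let $X$ be a Banach space and $W$ a nonempty relatively weakly open subset of the unit sphere of $X^*$. If almost every element of the open cone $\{tx^*:t>0,\ x^*\in W\}$ attains its norm, then $X$ is reflexive.*

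*Proof.* We first show that
$$z\in X^{**},\quad x^*\in W,\quad\langle z,x^*\rangle=\|z\|\quad\Longrightarrow\quad z\in X.\tag{3.7}$$
Suppose instead that $\|z\|=1$ and $d(z,X)>\theta>0$. On the annihilator of a finite-dimensional subspace $Y\subset X$, the norm of $z$ equals $d(z,Y)>\theta$. Using this and the Goldstine theorem, choose alternately $h_n\in B_{X^*}$ and $x_n\in B_X$ with
$$\langle z,h_n\rangle>\theta,\qquad\langle h_n,x_m\rangle=0\quad(m<n),$$
$$\langle x^*,x_n\rangle>1-1/n,\qquad\langle h_i,x_n\rangle>\theta\quad(i\le n).$$
By Theorem 3.3 for the indicator function of $B_X$, a subsequence of $\{x_n\}$ has a weak limit $x$. Then $\langle h_i,x\rangle\ge\theta$ for all $i$. But $x$ lies in the closed span of $\{x_n\}$, so $\langle h_i,x\rangle\to0$. This contradiction proves (3.7).

Choose $x_0^*\in W$, a finite-dimensional subspace $F\subset X^{**}$ and $\delta>0$ such that $W$ contains every unit vector $x^*$ with $\|(x^*-x_0^*)|_F\|<\delta$. The set
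$$O:=\{y^*\in X^*:\|y^*\|<1,\ \|(y^*-x_0^*)|_F\|<\delta\}$$
is nonempty and open. Write $F=F_0\oplus F_1$, where $F_0=F\cap X$. For $y^*\in O$, put
$$C(y^*):=\{x^*\in B_{X^*}:x^*=y^*\text{ on }F\},\qquad D(y^*):=\{x^*\in B_{X^*}:x^*=y^*\text{ on }F_0\}.$$
The set $D(y^*)$ is weak\* compact and contains $C(y^*)$.

By the Bishop–Phelps theorem, the elements $z\in X^{**}$ that attain their supremum on $C(y^*)$ form a dense set $G$. Let $z\in G$ attain it at $x^*$. Since $\|y^*\|<1$, the sum rule for normal cones gives $z=x+e$ with $e\in F$, $x\in X^{**}$ and $\langle x,x^*\rangle=\|x\|$. Either $x=0$ or $x^*\in W$, so $x\in X$ by (3.7). Thus the closed subspace $X+F$ contains $G$, and $X^{**}=X\oplus F_1$.

Let $P$ be the continuous projection onto $X$ along $F_1$. For $z$ as above, $Pz\in x+F_0$. Hence $Pz$ attains its maximum over $D(y^*)$ at the point $x^*\in C(y^*)$. Since $P(G)$ is dense in $X$, the sets $C(y^*)$ and $D(y^*)$ have the same support function on $X$. So $C(y^*)$ is weak\* dense in $D(y^*)$.

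Suppose that $F_1$ contains a unit vector $e$. Choose $y_1^*,y_2^*\in O$ that agree on $F_0$ and satisfy $\eta:=|\langle e,y_1^*-y_2^*\rangle|>0$. Each nonempty relatively weak\* open subset of $D(y_1^*)=D(y_2^*)$ meets both $C(y_1^*)$ and $C(y_2^*)$, and so has diameter at least $\eta$.

On the other hand, $X^{**}/X$ is finite dimensional. Each separable closed subspace of $X$ therefore has a separable bidual, and hence a separable dual. So $X$ is an Asplund space, and $D(y_1^*)$ has weak\* slices of arbitrarily small diameter [16, Chapter 2]. This contradiction shows that $F_1=\{0\}$, that is, $X^{**}=X$. □

**Remark 3.2.** Haar null sets cannot be replaced by nowhere dense sets in Theorems 3.1–3.4 or 3.6. Take $X=\ell_1$ and $E=X^*=\ell_\infty$. The vectors $u$ with $\limsup_n|u_n|<\|u\|$ form a dense open set, and each of them attains its norm on $\Gamma=\{\pm e_n:n\in\mathbb N\}$. Yet $B_{\ell_\infty}$ is $\Gamma$-compact without being weakly compact. Moreover, $\{e_n\}$ maximizes $(1,1,\dots)$ over $B_{\ell_1}$ and has no weakly convergent subsequence.
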